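# Coupling-Preserving Fractional Bridges: Nonlinear References and a Sharp Threshold for Path-by-Path Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic differential equation (SDE) behind Fractional Diffusion Bridge Models. Nobis et al. showed that it has a pathwise unique strong solution preserving a given coupling. Their reference process is a Markovian approximation of fractional Brownian motion (fBM), and their target has a smooth density, bounded above and below, with respect to a Gaussian law. We prove this conclusion for every coupling and for nonlinear references driven by exact fBM with any Hurst index $H\in(0,1)$. We then strengthen the conclusion. If the conditional target law $\mu$ satisfies
$$\int e^{c|x|^{\alpha}}\mu(dx)<\infty\quad\text{for some }c>0,\qquad \alpha=\min\Big\{1,\frac{4H}{2H+1}\Big\},$$
then every noise path of Brownian regularity produces exactly one solution, adapted or not. The exponent $\alpha$ is optimal for every $H$ and in every dimension. For Gaussian references in dimension one, we give a necessary and sufficient condition for path-by-path uniqueness. When it fails, almost every noise path admits a continuum of solutions.

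## 1 Introduction

A generative diffusion bridge turns a source sample and a noise path into a target sample. For paired data, source and output should have the joint law of the training pairs. De Bortoli et al. [7] achieve this for Brownian noise by letting the drift depend on the starting point. Nobis et al. [16, Proposition 5] extend the construction to a Markovian approximation of fBM (MA-fBM), and this result underlies their Fractional Diffusion Bridge Models (FDBM).

Their result has three restrictions. The reference is Gaussian and has finite-dimensional memory. The hypotheses exclude deterministic pairings, empirical couplings and heavy tails. Finally, uniqueness is asserted among adapted processes, whereas a sampler receives one fixed noise path.

Recent work treats exact fBM by reducing it to a time-changed Brownian model [12, 20]. That reduction relies on linear Gaussian dynamics. With a nonlinear drift, the endpoint depends on the whole noise path, and the bridge has an infinite-dimensional state. Our contributions are:

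- We construct a coupling-preserving, pathwise unique strong solution for every coupling, with reference $dX_t=b(t,X_t)dt+\sqrt\varepsilon\,dB^H_t$ and $b$ bounded and smooth (Theorem 5(i), (ii)).
- We prove well-posedness for each individual noise path under a stretched exponential moment of order $\min\{1,4H/(2H+1)\}$ (Theorem 5(iii)).
- We characterize path-by-path uniqueness for one-dimensional Gaussian references and deduce that this order is optimal (Theorem 6, Corollary 7).

## 2 Background

**Preserving a coupling.** Let $\Pi_{0,1}(dx_0,dx_1)=\Pi_0(dx_0)\mu_{x_0}(dx_1)$ be a probability measure on $\mathbb R^d\times\mathbb R^d$. Mixing the bridges of a reference process over $\Pi_{0,1}$ gives a process with the desired endpoint law. Given $X_0=x_0$, this mixture is a Doob $h$-transform of the reference, which suggests an SDE for it [3, 7, 10]. In [16], the mixture is assumed absolutely continuous with respect to the reference on all of $[0,1]$, and $h$ is assumed to lie in $C_b^2$ and to be bounded away from zero. The drift is then globally Lipschitz. For a general coupling it can be singular at both $t=0$ and $t=1$.

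**Two notions of uniqueness.** Pathwise uniqueness means that two adapted solutions with the same initial value and Brownian motion agree. Path-by-path uniqueness [6] means that, for almost every noise path, the resulting deterministic equation has only one solution. The second property is strictly stronger [2, 17].

## 3 A stochastic bridge for a nonlinear fractional reference

### 3.1 Fractional noise and its forecast

**Definition 1 (Kernels).** Fix $\varepsilon>0$. The noise is $\int_0^t k(t-s)\,dW_s$, where $k$ is of one of two types.

- **(F)** Exact Type II fBM: $k(r)=\sqrt\varepsilon\,r^{H-1/2}/\Gamma(H+\frac12)$ with $H\in(0,1)$. We set $\kappa=\max\{0,\frac12-H\}$.
- **(M)** MA-fBM: $k(r)=\sqrt\varepsilon\sum_{i=1}^K\omega_ie^{-\gamma_ir}$, not identically zero. We set $\kappa=0$.

We also put
$$\alpha=\frac{1-2\kappa}{1-\kappa},\qquad \sigma_t^2=\int_t^1k(1-s)^2ds,\qquad \tau_t=\sigma_t^{-2}-\sigma_0^{-2}.$$
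Thus $\alpha=\min\{1,4H/(2H+1)\}$ in case (F) and $\alpha=1$ in case (M).

A path $w:[0,1]\to\mathbb R^d$ with $w_0=0$ is *regular* if it is Hölder continuous of every order below $1/2$. Wiener measure $\mathbb W$ is carried by regular paths. For such paths,
$$\mathcal Kw(t)=k(t)w_t+\int_0^tk'(t-s)(w_s-w_t)\,ds$$
is a continuous version of $\int_0^tk(t-s)dw_s$ vanishing at $0$. For $W=w+\int_0^\cdot u_sds$ with $u\in L^1$, set $\mathcal KW=\mathcal Kw+k*u\in L^2$. In both cases $\mathcal KW=(k*W)'$.

Throughout, $b:[0,1]\times\mathbb R^d\to\mathbb R^d$ is Borel and $C^3$ in space, and $b$ and its first three space derivatives are bounded. The reference process is
$$X_t=x_0+\int_0^tb(s,X_s)\,ds+\mathcal KW(t),\qquad W\sim\mathbb W.\tag{1}$$
Following [19], we use the forecast of the noise as the state.

**Definition 2 (Forecast).** Let $\mathcal H=L^2([0,1];\mathbb R^d)\times\mathbb R^d$, with elements $z=(z^\circ,z^\bullet)$. Put $e_s=\big(k(\cdot-s)\mathbf 1_{\{\cdot>s\}},\,k(1-s)\big)$, so that $\theta e_s\in\mathcal H$ for $\theta\in\mathbb R^d$. The forecast is
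$$Z_t=Z_t(W)=\int_0^te_s\,dW_s:=\Big(\mathcal K(W_{\cdot\wedge t}),\ \int_0^tk(1-s)\,dW_s\Big).$$

### 3.2 The pinned reference process

For $z\in\mathcal H$, solve $V_t=x_0+\int_0^tb(s,V_s+z^\circ_s)ds$ and put $\Phi(z)=V_1+z^\bullet$. Then $X_1=\Phi(Z_1)$.

**Proposition 3 (Bridges).** For $t<1$, the variable $\Phi(z+Z_1-Z_t)$ has under $\mathbb W$ a positive continuous density $p(t,z;\cdot)$, with two continuous directional derivatives in $z$. The conditional laws of $W$ given $X_1=x$ have a weakly continuous version $\mathbb S_{x_0,x}$. It is carried by regular paths with $X_1=x$. Its density with respect to $\mathbb W$ on $\mathcal F_t=\sigma(W_s:s\le t)$ is $\varrho(t,Z_t;x)$, where
$$\varrho(t,z;x)=p(t,z;x)/p(0,0;x).$$

See Appendix B.1 for the proof.

## 4 Coupling-preserving fractional bridges

**The equation.** Fix $x_0$ and write $\mu=\mu_{x_0}$. For $0<t<1$ define
$$h(t,z)=\int\varrho(t,z;x)\,\mu(dx),\qquad \pi_{t,z}(dx)=\frac{\varrho(t,z;x)}{h(t,z)}\,\mu(dx),$$
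and define $u(t,z)\in\mathbb R^d$ by
$$\theta\cdot u(t,z)=D\log h(t,z)[\theta e_t]=\int D\log p(t,z;x)[\theta e_t]\,\pi_{t,z}(dx).$$
These quantities are finite for every $\mu$ (Appendix B.2). The bridge equation driven by $w$ is
$$W_t=w_t+\int_0^tu(s,Z_s(W))\,ds,\qquad X_t=x_0+\int_0^tb(s,X_s)\,ds+\mathcal KW(t).\tag{2}$$

In case (M) with $b=0$, set $Y^i_t=\int_0^te^{-\gamma_i(t-s)}dW_s$. Here
$$u(t,z)=\frac{k(1-t)}{\sigma_t^2}\int(x-x_0-z^\bullet)\,\pi_{t,z}(dx),$$
and (2) is equivalent to the SDE for $(X,Y)$ in [16, Proposition 5].

**Definition 4 (Solutions).** A solution for a regular path $w$ is a pair of continuous paths $(W,X)$ on $[0,1)$ with $X_0=x_0$ such that $\int_0^T|u(s,Z_s)|ds<\infty$ for all $T<1$ and (2) holds, the second identity almost everywhere. It has *finite energy* if $\int_0^T|u(s,Z_s)|^2ds<\infty$ for all $T<1$.

Our moment condition is
$$\int e^{c|x|^\alpha}\mu(dx)<\infty\quad\text{for some }c>0.\tag{3}$$

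**Theorem 5 (Well-posedness).** Let $\Pi_{0,1}$ be any coupling. For (i) and (ii), assume either that $k(1)\neq0$, which always holds in case (F), or that $\mu_{x_0}$ satisfies (3) for $\Pi_0$-a.e. $x_0$.

1. **(i)** Equation (2), with $X_0\sim\Pi_0$ and an independent driving Brownian motion, has a pathwise unique strong solution. Almost surely $\int_0^1|u(t,Z_t)|dt<\infty$, and $(W,X)$ is continuous on $[0,1]$. The law of $(X_0,W)$ is $\int\delta_{x_0}\otimes\mathbb S_{x_0,x_1}\,\Pi_{0,1}(dx_0,dx_1)$. In particular, $(X_0,X_1)\sim\Pi_{0,1}$.
2. **(ii)** For $\Pi_0$-a.e. $x_0$ and $\mathbb W$-a.e. $w$, there is exactly one solution of finite energy.
3. **(iii)** If $\mu_{x_0}$ satisfies (3), then for every regular $w$ there is exactly one solution from $x_0$.

Under the hypotheses of [16], $\mu_{x_0}$ has a bounded density with respect to a Gaussian law, so (3) holds. Hence (i) contains [16, Proposition 5], and (iii) strengthens its conclusion.

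**The sharp threshold.** For $d=1$ put
$$\Lambda_\tau(y)=\log\int\exp\Big(y(x-x_0)-\frac\tau2(x-x_0)^2\Big)\mu(dx).$$

**Theorem 6 (Exact criterion).** Let $b=0$, $d=1$ and $k(1)\ne0$. Suppose that for each sign there is $\eta>0$ with
$$\liminf_{\tau\downarrow0}\Lambda_\tau(\pm\eta\tau^\kappa)<\infty.\tag{4}$$
Then (2) has exactly one solution for $\mathbb W$-a.e. $w$. Otherwise it has a continuum of solutions for $\mathbb W$-a.e. $w$.

For $\kappa=0$, monotone convergence shows that (4) is equivalent to (3). For MA-fBM and for $H\ge1/2$, an exponential moment is therefore necessary and sufficient in this setting.

**Corollary 7.** Let $b=0$, $k(1)\neq 0$, $x_0=0$ and $d\ge1$. Let $\mu$ have density proportional to $\exp(-\sum_i|x_i|^\beta)$ with $\beta>0$. Then path-by-path uniqueness holds if and only if $\beta\ge\alpha$.

*Proof.* If $\beta\ge\alpha$, apply Theorem 5(iii). If $\beta<\alpha$, the coordinates decouple and we may take $d=1$. Completing the square gives
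$$\Lambda_\tau(y)\ge \frac{y^2}{2\tau}-\frac\tau2+\log\mu\big([y/\tau-1,\,y/\tau+1]\big).$$
At $y=\eta\tau^\kappa$ the first term is $\eta^2\tau^{2\kappa-1}/2$, and the last is $o((y/\tau)^\alpha)=o(\tau^{2\kappa-1})$. So (4) fails. ∎

For example, the density proportional to $e^{-|x|^{2/3}}$ gives path-by-path uniqueness exactly when $H\le1/4$. Pathwise uniqueness holds for every $H$.

The dependence on $H$ arises as follows. Heavy tails allow the drift to push $W$ away from the origin at time $0+$. A rough kernel amplifies this push, and $X$ can be continuous at $0$ only if $W_t=o(t^{1/2-H})$.

## 5 Conclusion

Coupling preservation by a strong solution needs neither a Markovian approximation, nor a Gaussian reference, nor regularity of the data. Whether a fixed noise path determines the trajectory depends on the tails of the target and, for $H<1/2$, on the roughness of the noise. When uniqueness fails, finite energy selects the coupling-preserving solution.

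## A Notation

We translate space so that $x_0=0$, and write $L=1+|x|$. For $j=1,2$ let $|z|_j=\|z^\circ\|_{L^j}+|z^\bullet|$, so that $|z|_1\le|z|_2$. Let $\varphi_t$ be the density of $\mathcal N(0,\sigma_t^2I)$, and let $\bar e_t=t^{-1}\int_0^te_sds$. Unless stated otherwise, $\mathbb E$ is expectation under $\mathbb W$. Constants $c,C>0$ may depend on $k,b,d,\mu$ and a fixed horizon $T<1$.

Both kernel types satisfy $|k(r)|+\int_r^1|k'|\le Cr^{-\kappa}$. Consequently $\sup_{s\le T}|e_s|_2<\infty$, and
$$|e_s-\bar e_t|_1\le Ct^{1-\kappa}\le C\sqrt t\qquad(0\le s\le t\le\tfrac12).\tag{5}$$
Since $k$ is analytic and not identically zero on $(0,1]$, we have $\tau_t>0$ for $t>0$. Its behavior at $0$ gives $\sigma_t\ge c(1-t)^m$ for some $m$. If $k(1)\neq0$, then $\tau_t\asymp t$ on $[0,T]$.

## B Mathematical framework

### B.1 The transition density

We isolate one Gaussian vector from the end of the noise and solve for it in terms of $X_1$.

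Write $\Phi(z)=z^\bullet+F(z^\circ)$, where $|F|\le\|b\|_\infty$. Differentiating the equation for $V$ and applying the inequalities of Gronwall and Hölder gives continuous directional derivatives with
$$|D^jF[v_1,\dots,v_j]|\le C\prod_i\|v_i\|_{L^{p_i}}\qquad\Big(j\le3,\ \sum_i1/p_i\le1\Big).\tag{6}$$
For $S\in[T,1)$ define
$$\xi=\int_S^1k(1-s)\,dW_s,\qquad \iota(t)=\sigma_S^{-2}\int_S^{t\vee S}k(1-s)\,ds,\qquad W^\perp=W-\xi\iota.$$
Then $\xi$ has density $\varphi_S$ and is independent of $W^\perp$, and $W^\perp=W$ on $[0,S]$.

Let $\chi=(\mathcal K\iota,1)$. The function $\mathcal K\iota$ vanishes on $[0,S]$, equals $1$ at time $1$, and is bounded by $1$ by Cauchy–Schwarz. Fix $S$ so close to $1$ that, by (6), the matrix $J(z):\theta\mapsto D\Phi(z)[\theta\chi]$ satisfies $\|J-I\|\le1/2$ everywhere. Then $\theta\mapsto\Phi(z+\theta\chi)$ is a diffeomorphism of $\mathbb R^d$. Denote its inverse by $\Psi(z,\cdot)$, and set
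$$q(z,x)=\frac{\varphi_S(\Psi(z,x))}{\det J(z+\Psi(z,x)\chi)},\qquad R(z,x)=1+|\Psi(z,x)|,\qquad \zeta_t=Z_1-Z_t-\xi\chi.$$

Implicit differentiation and (6) give $|D\Psi[v]|\le C|v|_1$ and $|D^2\Psi[v,v']|\le C|v|_2|v'|_2$. The logarithm of the determinant satisfies the same bounds, because $\mathcal K\iota$ is bounded. Hence
$$|D\log q[v]|\le CR|v|_1,\qquad|D^2\log q[v,v']|\le CR|v|_2|v'|_2,\qquad R^2q\le Ce^{-cR^2}.\tag{7}$$

*Proof of Proposition 3.* Changing variables from $\xi$ to $x$ gives
$$p(t,z;x)=\mathbb E\,q(z+\zeta_t,x),\qquad t\le S.\tag{8}$$
This function is positive and continuous, and (7) permits two differentiations. The same change of variables shows that
$$\mathbb S_{0,x}(A)=\frac{\mathbb E\big[\mathbf 1_A(W^\perp+\Psi(\zeta_0,x)\iota)\,q(\zeta_0,x)\big]}{p(0,0;x)}$$
is a version of the conditional law. It is weakly continuous in $x$, so it does not depend on $S$. It is carried by regular paths with $X_1=x$. Finally, $\zeta_0=Z_t+\zeta_t$ with $\zeta_t$ independent of $\mathcal F_t$, which gives the density on $\mathcal F_t$. ∎

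Formula (8) also yields
$$p(t,z;x)=\mathbb E\,p(T,z+Z_T-Z_t;x)\quad(t\le T),\qquad p(t,z;x)\le C\sigma_t^{-d}\quad(t<1).\tag{9}$$
For the second bound, take $S=t$ when $t$ is near $1$ and use $\det J\ge2^{-d}$.

**Lemma 8 (Density estimates).** Let $t\le T$ and $y=x-z^\bullet$. Then
$$|\log p(t,z;x)-\log\varphi_t(y)|\le C(1+|y|),\qquad \mathbb E[(R^2q)(z+\zeta_t,x)]\le C(1+|y|)^2p(t,z;x).\tag{10}$$
Moreover,
$$\begin{gathered}|D\log p[v]|\le C(1+|y|)|v|_1,\qquad D^2\log p[v,v]\ge-C(1+|y|)|v|_2^2,\\ |D^2p[v,v']|\le C(1+|y|)^2p\,|v|_2|v'|_2.\end{gathered}\tag{11}$$

*Proof.* Since $|\Psi(z+\zeta_t,x)-(y-\zeta_t^\bullet)|\le\|b\|_\infty$,
$$q(z+\zeta_t,x)=\varphi_S(y-\zeta_t^\bullet)\exp\big(O(1+|y-\zeta^\bullet_t|)\big).$$
The first factor has expectation $\varphi_t(y)$. Under the law tilted by this factor, $y-\zeta_t^\bullet$ is Gaussian with mean $\sigma_S^2y/\sigma_t^2$ and bounded covariance. This proves the first bound in (10). In particular, $p\ge e^{-C(1+|y|)^2}$.

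For the second bound, split at $R=A(1+|y|)$. If $A$ is large, (7) gives $R^2q\le Cp$ above this level.

Under the law tilted by $q$, the derivative $D\log p$ is the mean of $D\log q$. Likewise, $D^2\log p$ is the mean of $D^2\log q$ plus the covariance of $D\log q$. Now (11) follows from (7) and (10). ∎

By (10), for $t\le T$,
$$-C(L+|z|_1)^2\le\log\varrho(t,z;x)\le-\tfrac12\tau_t|x|^2+CL(1+|z|_1).\tag{12}$$
If $k(1)\ne0$ and $|z|_1$ is bounded, there is therefore $A_1$ such that
$$\varrho(t,z;x)\le e^{-L}\qquad\text{whenever }L>A_1/t.\tag{13}$$

**Lemma 9 (Harnack inequality).** For $t\le1/2$, $|z|_1\le1$ and $|\theta|\le1$,
$$\log\varrho(t,z;x)\le\frac{|\theta|^2}{2t}+CL\big(t+|z-\theta\bar e_t|_1\big).$$

*Proof.* Add the drift $\theta/t$ to $W$ on $[0,t]$. By (9), the Cameron–Martin formula and Jensen's inequality,
$$\log p(0,0;x)\ge\mathbb E\log p(t,\theta\bar e_t+Z_t;x)-\frac{|\theta|^2}{2t}.$$
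Expand around $\theta\bar e_t$. The linear term has mean zero. By (11), the remainder has mean at least $-C\,\mathbb E[(L+|Z_t|_1)|Z_t|_2^2]\ge-CLt$. The gradient bound in (11) then replaces $\theta\bar e_t$ by $z$. ∎

### B.2 Weak solutions

By (12), $h$ is finite for $t>0$, and
$$h(t,z)\ge e^{-C(1+|z|_1)^2}\qquad(t\le T).\tag{14}$$
By (11) and (12), we may differentiate twice under the integral. This gives
$$|u(t,z)|\le C\,\pi_{t,z}(L+|z|_1),\qquad|D^2\log h[v,v']|\le C\,\pi_{t,z}\big((L+|z|_1)^2\big)|v|_2|v'|_2.\tag{15}$$
On $[s,T]$ with $s>0$, split the integral at $L=A(1+|z|_1)$ with $A$ large. Then (12) and (14) give $\pi_{t,z}(L^2)\le C_s(1+|z|_1)^2$. So $u$ is locally Lipschitz with linear growth on $[s,T]$. In particular, **a solution on an interval $[0,s]$ extends uniquely to $[0,1)$**.

**Lemma 10 (Existence).** Let $\mathbb P^\star=\int\mathbb S_{0,x}\,\mu(dx)$ and $u_t=u(t,Z_t)$. For $T<1$, the measures $\mathbb P^\star$ and $\mathbb W$ are equivalent on $\mathcal F_T$, and $\int_0^T|u_t|^2dt<\infty$ almost surely. Under $\mathbb P^\star$, we have $\int_0^1|u_t|dt<\infty$, and $W-\int_0^\cdot u_tdt$ is a Brownian motion.

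*Proof.* The density process is $h_t=h(t,Z_t)>0$, with $h_0=1$. By (7) and (8), $p(T,\cdot;x)$ is bounded with bounded derivative. The Clark–Ocone formula and (9) give
$$d\varrho(t,Z_t;x)=D\varrho(t,Z_t;x)[e_t\,dW_t].$$
On $[s,T]$ with $s>0$, these integrands are bounded uniformly in $x$ while $Z$ stays bounded. The stochastic Fubini theorem gives $dh_t=h_tu_t\cdot dW_t$ there.

By martingale representation, $h$ is a stochastic integral on all of $[0,T]$. Its integrand must be $h_tu_t$, so $\int_0^T|u_t|^2dt<\infty$ almost surely. Girsanov's theorem gives the Brownian motion on $[0,1)$.

To reach $t=1$, we use Föllmer's identity [10]: relative entropy with respect to Wiener measure equals half the expected energy of the drift. We apply it conditionally on $\mathcal F_{1/2}$. Convexity of entropy and (9) give
$$\frac12\,\mathbb E^\star\Big[\int_{1/2}^t|u_s|^2ds\,\Big|\,\mathcal F_{1/2}\Big]\le\int\log\frac{C\sigma_t^{-d}}{p(\frac12,Z_{1/2};x)}\,\pi_{1/2,Z_{1/2}}(dx)\le C(1+|Z_{1/2}|_1)^2+C\log\frac1{1-t}.$$
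By Cauchy–Schwarz, the conditional expectation of $\int|u|$ over $[1-2^{-n},1-2^{-n-1}]$ is $O(2^{-n/2}\sqrt n)$. This is summable. ∎

**Lemma 11 (Adapted solutions).** Every adapted solution of the first equation in (2), driven by a Brownian motion of its filtration $(\mathcal G_t)$, almost surely has finite energy.

*Proof.* Write $\mathbf P,\mathbf E$ for probability and expectation on its probability space. Fix $T<1$ and $s\in(0,T)$, and put $\Delta^s=(W_{t\vee s}-W_s)_{t\le T}$. The equation is well posed after time $s$. The Girsanov argument above, started from $(s,Z_s)$, therefore identifies the law of $\Delta^s$ given $\mathcal G_s$. It has density $h(T,Z_T)/h(s,Z_s)$ with respect to Brownian increments.

Given $\mathcal G_T$, draw $\hat x$ from $\pi_{T,Z_T}$. By (9), its law given $\mathcal G_s$ is $\pi_{s,Z_s}$. For bounded continuous $G$ we obtain $\mathbf E\,G(\Delta^s)=\mathbf E\,G_s(Z_s,\hat x)$, where
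$$G_s(z,x)=\frac{\mathbb E[G(\Delta^s)\,p(T,z+Z_T-Z_s;x)]}{p(s,z;x)}.$$
We have $|G_s|\le\|G\|_\infty$, and $G_s(z,x)\to\int G\,d\mathbb S_{0,x}$ as $(s,z)\to(0,0)$. Since $Z_s\to0$, dominated convergence shows that $W$ has law $\int\mathbb S_{0,x}\,\mathbf P(\hat x\in dx)$ on $[0,T]$. This law is absolutely continuous with respect to $\mathbb W$, so Lemma 10 applies. ∎

### B.3 Uniqueness of finite-energy solutions

Two finite-energy solutions differ by $o(\sqrt t)$. We show that, at this distance from a typical path, the Lipschitz constant of $u$ is $o(1/t)$ on average. This allows an argument of Nagumo type [15].

**Lemma 12.** Let $k(1)\ne0$. For $\mathbb W$-a.e. $W$ there are $t_0>0$ and a measurable function $\ell\ge0$ with
$$\liminf_{s\downarrow0}\frac1{\log(1/s)}\int_s^{t_0}\ell(t)\,dt=0$$
such that, whenever $t\le t_0$ and $\int_0^t|\delta_s|ds\le\sqrt t$,
$$\Big|u\Big(t,Z_t+\int_0^te_s\delta_s\,ds\Big)-u(t,Z_t)\Big|\le\ell(t)\int_0^t|\delta_s|\,ds.$$

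*Proof.* Take $t\le T=1/2$, and suppose first that $|Z_t|_1\le1$. We consider points
$$z=Z_t+\int_0^te_s\delta_s\,ds,\qquad\int_0^t|\delta_s|ds\le2\sqrt{d\,t},\qquad\theta:=t^{-1/2}\int_0^t\delta_s\,ds.$$
By (14), $h(t,z)\ge c$ at these points. By (8), $h(t,z)=\int e^{f(z)}dm_t$, where the integration variable is $(x,\zeta)$ and
$$f(z)=\log q(z+\zeta,x),\qquad m_t=\frac{\mu(dx)}{p(0,0;x)}\otimes\operatorname{Law}(\zeta_t).$$
Write $R=R(Z_t+\zeta,x)$. Since $\Psi$ is Lipschitz, $R$ is comparable to $R(z+\zeta,x)$.

*Step 1: large values of $R$.* There is a constant $A$ such that
$$\int_{\{R>A/t\}}R^2e^{f(z)}dm_t\le C.\tag{16}$$
Indeed, the part $L>A_1/t$ is bounded by (10) and (13). On the remaining part, $R>AL/A_1$. For large $A$, (7) and (10) then give $R^2e^{f(z)}\le Cp(0,0;x)$.

*Step 2: reduction to $d$ parameters.* Put $r=tR$ and $\nu_t=\mathbf 1_{\{r\le A\}}e^{f(Z_t)}m_t$. Define $g\in\mathbb R^d$ by $g\cdot v=\sqrt t\,Df(Z_t)[v\bar e_t]$. For unit vectors $v,v'$ and $s\le t$, (5) and (7) give
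$$\begin{gathered}f(z)-f(Z_t)=g\cdot\theta+O(r),\qquad\sqrt t\,Df(z)[ve_s]=g\cdot v+O(r),\\ t\,D^2f(z)[ve_s,v'e_t]=O(r).\end{gathered}\tag{17}$$
Define
$$N_t=\int e^{2|g|}d\nu_t,\qquad\Sigma_t=\int(|g|^2+r)e^{|g|}d\nu_t.$$

Now let $\int_0^t|\delta|\le\sqrt t$, and write $\langle\cdot\rangle$ for the mean under $e^{f(z)}m_t/h(t,z)$. The Hessian of $\log h$ is the mean of $D^2f$ plus the covariance of $Df$. By (16) and (17),
$$t\,|D^2\log h(t,z)[ve_s,v'e_t]|\le C\big\langle(|g|^2+r)\mathbf 1_{\{r\le A\}}\big\rangle+Ct.$$
The mean on the right is at most $C\Sigma_t$. It is also at most $C\log^2(e+N_t)$, by Jensen's inequality for the concave function $\log^2(e+\cdot)$ and the bound $\langle e^{|g|}\mathbf 1_{\{r\le A\}}\rangle\le CN_t$. Integrating along the segment from $Z_t$ to $z$ proves the Lipschitz bound with
$$t\,\ell(t)=C\min\{\Sigma_t,\log^2(e+N_t)\}+Ct.$$
When $|Z_t|_1>1$, we set $\nu_t=0$ and define $\ell(t)$ by the same formula.

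*Step 3: $t\ell(t)\to0$ in $L^1(\mathbb W)$.* By (17),
$$N_t\le C\sum_{\theta\in\{-2,2\}^d}h(t,Z_t+\sqrt t\,\theta\bar e_t).$$
The Cameron–Martin formula, Cauchy–Schwarz and $\mathbb Eh(t,Z_t)=1$ give
$$\mathbb E\,h(t,Z_t+\sqrt t\,\theta\bar e_t)^{1/2}\le e^{|\theta|^2/2}.$$
Thus $\sup_t\mathbb EN_t^{1/2}<\infty$, and the family $t\ell(t)$ is uniformly integrable.

On $\{R\le t^{-1/4}\}$ we have $|g|+r\le Ct^{1/4}$. Hölder's inequality on the complement gives
$$\Sigma_t\le Ct^{1/4}N_t+C\,\nu_t(R>t^{-1/4})^{1/4}N_t^{3/4}.$$
Since $Z_t+\zeta_t=\zeta_0$,
$$\mathbb E\,\nu_t(R>t^{-1/4})\le\int\frac{\mathbb E\big[q(\zeta_0,x)\mathbf 1_{\{R(\zeta_0,x)>t^{-1/4}\}}\big]}{p(0,0;x)}\,\mu(dx).$$
The integrand is at most $1$ and tends to $0$. Hence $\Sigma_t\to0$ in probability, and $\mathbb E[t\ell(t)]\to0$.

It follows that $\mathbb E\int_s^{1/2}\ell=o(\log(1/s))$, and Fatou's lemma gives the stated lower limit. Finally, choose $t_0\le 1/2$ so that $|Z_t|_1\le1$ on $[0,t_0]$. ∎

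*Proof of Theorem 5(i), (ii).* Assume $k(1)\ne0$. By Lemma 10, $\mathbb P^\star$-a.e. $W$ satisfies Lemma 12 and is a finite-energy solution for the regular path $w=W-\int u$. The paths $w$ obtained from a Borel set of such $W$ of full measure form an analytic set of full Wiener measure.

Let $W'$ be another finite-energy solution for the same $w$. Put $\delta=\frac d{dt}(W'-W)$ and $U(t)=\int_0^t|\delta|=o(\sqrt t)$. For small $t_1$, Lemma 12 gives $U'\le\ell U$ on $(0,t_1]$. Therefore
$$U(t_1)\le\sqrt s\,\exp\Big(\int_s^{t_1}\ell\Big),$$
and the right side tends to $0$ along a sequence $s\downarrow0$. So $W'=W$ on $[0,t_1]$, and hence on $[0,1)$. This proves (ii).

Conditioning on $X_0$ and applying Lemma 11 gives pathwise uniqueness for the first equation in (2). The second equation determines $X$ from $W$. All the constructions are jointly measurable in $x_0$, so mixing Lemma 10 over $\Pi_0$ gives a weak solution with the stated law. By the Yamada–Watanabe theorem, weak existence and pathwise uniqueness imply that the solution is strong; see [13] for a version covering path-dependent coefficients. Continuity on $[0,1]$ and the endpoint law follow from Proposition 3.

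If $k(1)=0$ and (3) holds, the uniqueness statements follow instead from part (iii), proved next. ∎

### B.4 Well-posedness for every noise path

**Lemma 13.** Let $W$ be the sum of a regular path and an absolutely continuous path starting at $0$. Suppose that $\mathcal KW$ has a continuous version vanishing at $0$. Then, as $t\downarrow0$,
$$W_t=o(t^\kappa),\qquad|Z_t-W_t\bar e_t|_1=o(t),\qquad|Z_t|_1=o(t^\kappa).$$
In particular, these estimates hold for every solution of (2).

*Proof.* The first claim is continuity if $\kappa=0$. If $\kappa>0$, convolve the identity $k*W=\int_0^\cdot\mathcal KW$ with $r^{\kappa-1}$ and differentiate. This gives
$$W_t=c\int_0^t(t-s)^{\kappa-1}\mathcal KW(s)\,ds=o(t^\kappa).$$
For $r>t$, integration by parts gives
$$\int_0^tk(r-s)\,dW_s=k(r-t)W_t+\int_0^tk'(r-s)W_s\,ds.$$
On $[0,t]$ we have $Z_t^\circ=\mathcal KW$. Hence
$$|Z_t-W_te_t|_1\le\int_0^t|\mathcal KW|+C\int_0^t(t-s)^{-\kappa}|W_s|\,ds=o(t).$$
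Now (5) gives the second claim, and the third follows from the first two. ∎

*Proof of Theorem 5(iii).* Consider the convex sets
$$\mathcal U_t=\big\{z:\ |z|_1\le\eta t^\kappa,\ \text{ and }\ |z-\theta\bar e_t|_1\le t\ \text{ for some }|\theta|\le\eta t^\kappa\big\}.$$
We claim that, for $\eta\le1/2$, $t\le\eta$ and $z\in\mathcal U_t$,
$$\log\varrho(t,z;x)\le C+C\eta L^\alpha,\tag{18}$$
with $C$ independent of $\eta$. For $\kappa=0$, this is Lemma 9 with $\theta=0$. For $\kappa>0$ we have $k(1)\ne0$, and there are three cases.

- If $Lt^{1-\kappa}\le1$, Lemma 9 with $\theta=0$ gives the bound $CL(t+\eta t^\kappa)\le C+C\eta L^\alpha$.
- If $Lt^{1-\kappa}>1$ and $Lt\le A_1$, use Lemma 9 with the vector $\theta$ from the definition of $\mathcal U_t$. It gives $\eta^2t^{2\kappa-1}+C\le\eta^2L^\alpha+C$.
- If $Lt>A_1$, use (13).

Fix $\eta$ so small that (3) and (18) bound $\int L^2\varrho\,d\mu$ uniformly. By (14) and (15), $u(t,\cdot)$ is then bounded by a constant $M$ and Lipschitz on $\mathcal U_t$, uniformly in $t\le\eta$.

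By Lemma 13, any two solutions satisfy $Z_t\in\mathcal U_t$ for small $t$. Gronwall's lemma shows that they agree near $0$, and hence on $[0,1)$.

For existence, apply Lemma 13 to $w$ itself. Adding a drift bounded by $M$ changes $W_t$ and $Z_t$ by $O(t)$. By (5), it changes $Z_t-W_t\bar e_t$ by $O(t^{2-\kappa})$ in $|\cdot|_1$. All such paths therefore satisfy $Z_t\in\mathcal U_t$ on a common interval $(0,t_1]$. Picard iteration on drifts bounded by $M$ gives a solution there, which extends to $[0,1)$. Its drift is locally bounded, so $X$ is continuous and starts at $0$. ∎

### B.5 The exact criterion

*Proof of Theorem 6.* Choose $T$ so small that $k(1-t)\neq0$ on $[0,T]$. Use $\tau=\tau_t\asymp t$ as the clock, and put $\bar\tau=\tau_T$. Let $a(\tau,y)=\partial_y\Lambda_\tau(y)$, which is nondecreasing in $y$.

With $y=Z_t^\bullet/\sigma_t^2$, the drift is $u=k(1-t)(a(\tau,y)/\sigma_t^2-y)$. Since $\tau_t'=k(1-t)^2/\sigma_t^4$, equation (2) gives
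$$dy=a(\tau,y)\,d\tau+d\tilde w_\tau,\qquad \tilde w_{\tau_t}=\int_0^t\frac{k(1-s)}{\sigma_s^2}\,dw_s.\tag{19}$$
Under Wiener measure, $\tilde w$ is a Brownian motion, so (19) is the stochastic localization equation [8, 9].

On $(0,\bar\tau]$, equation (19) can be solved uniquely forward and backward from any point, because $a$ is smooth with linear growth on compact time intervals. Solutions do not cross, and the distance between two of them is nondecreasing. Write $y^\star$ for the solution given by Theorem 5(i).

The forward solution from $(s,v)$ is the $h$-transform of Brownian motion by $e^{\Lambda}$. Its value at $\bar\tau$ therefore has the law of
$$v+(\bar\tau-s)\hat x+\sqrt{\bar\tau-s}\;G,\qquad\hat x\sim e^{vx-sx^2/2-\Lambda_s(v)}\mu(dx),\tag{20}$$
where $G$ is an independent standard normal variable. By Lemma 10, the same formula holds for $y^\star$ with $(s,v)=(0,0)$.

*Step 1: identifying the solutions.* By Lemma 13, every solution of (2) has $y=o(\tau^\kappa)$. Conversely, let $y$ solve (19) on $(0,\bar\tau]$ with $y=o(\tau^\kappa)$. We check that the associated drift $u$ is integrable and that $k*u$ is continuous and vanishes at $0$.

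If $\kappa=0$, the function $a(\tau,y)-a(\tau,y^\star)$ has constant sign and finite integral. So $u$ is integrable, and $k*u$ has the required properties because $k$ is continuous on $[0,1]$.

If $\kappa>0$, we use convexity together with $\Lambda_\tau(v)\le v^2/(2\tau)$ and $\Lambda_\tau(y)\ge-C$ for $|y|\le1$. A difference quotient of step $|y|+\sqrt\tau$ gives
$$|a(\tau,y)|\le C\big(|y|/\tau+\tau^{-1/2}\big)=o(\tau^{\kappa-1}).$$
Thus $u$ is integrable, and $(k*u)(t)=\int_0^t(t-s)^{-\kappa}o(s^{\kappa-1})\,ds\to0$. Continuity at positive times follows from local boundedness of $u$.

In both cases $W=w+\int u$ satisfies $Z^\bullet_t(W)=\sigma_t^2y$, since the two sides have the same increments and vanish at $0$. It therefore gives a solution of (2), which extends to $[0,1)$.

*Step 2: condition (4) implies uniqueness.* For $\kappa=0$, apply Theorem 5(iii). Let $\kappa>0$, and choose $s_n\downarrow0$ with $\Lambda_{s_n}(\eta s_n^\kappa)\le C$. Let $y^n$ be the forward solution from $(s_n,v_n)$, where $v_n=\eta s_n^\kappa/2$.

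The functions $e^{v_nx-s_nx^2/2}$ tend to $1$ pointwise and are bounded in $L^2(\mu)$. They therefore converge in $L^1(\mu)$, and (20) shows that $y^n(\bar\tau)\to y^\star(\bar\tau)$ in law.

Since $y^\star=o(\tau^\kappa)$, almost surely $y^n(\bar\tau)\ge y^\star(\bar\tau)$ for large $n$. Taking expectations of $\arctan y^n(\bar\tau)-\arctan y^\star(\bar\tau)$ upgrades the convergence to convergence in probability. It then holds almost surely along a subsequence.

Fix a noise path for which this subsequence converges. Any solution $y$ has $y(s_n)\le v_n$ for large $n$, so $y(\bar\tau)\le y^\star(\bar\tau)$. The condition for the negative sign gives the reverse inequality. Hence $y=y^\star$, which determines $(W,X)$.

*Step 3: failure of (4) gives a continuum.* After a reflection, we may assume that $\Lambda_\tau(\eta\tau^\kappa)\to\infty$ for every $\eta>0$. Fix $\eta>0$ and $M\in\mathbb R$. Put $s_n=2^{-n}\bar\tau$ and $v_n=\eta s_n^\kappa$, and let $y^n$ be the forward solution from $(s_n,v_n)$. Then (20) gives
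$$\mathbb W\big(y^n(\bar\tau)\le M\big)\le C_{M,\eta}\,e^{-\Lambda_{s_n}(v_n)}\longrightarrow0.\tag{21}$$
Indeed, $e^{v_nx}\le1$ for $x\le0$, while for $x>0$ this factor is dominated by the Gaussian tail of $G$.

If $\kappa>0$, the bounds in (21) are summable. To see this, note that $\Lambda_{s_n}(v_n/4)\to\infty$, and that $\{v_nx<1\}$ contributes at most $e^{1/4}$ to the defining integral. For large $n$, Cauchy–Schwarz therefore gives
$$1\le\Big(\int_{\{v_nx\ge1\}}e^{v_nx/4-s_nx^2/2}\mu(dx)\Big)^2\le e^{\Lambda_{s_n}(v_n)}\int_{\{v_nx\ge1\}}e^{-v_nx/2}\mu(dx).$$
Because $(v_n)$ decreases geometrically, $\sum_n\mathbf 1_{\{v_nx\ge1\}}e^{-v_nx/2}$ is bounded uniformly in $x$. This proves summability.

Almost surely, then, the following holds simultaneously for all integers $M$ and all $\eta\in\{1,\frac12,\frac13,\dots\}$. We have $y^n(\bar\tau)>M$ for all large $n$ if $\kappa>0$, and for infinitely many $n$ if $\kappa=0$.

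Fix such a noise path. Solve (19) backward from any value $y(\bar\tau)>y^\star(\bar\tau)$, and take $M>y(\bar\tau)$. For the indices $n$ above, $y(s_n)<v_n$. Since $y-y^\star$ is positive and nondecreasing,
$$0<y(\tau)-y^\star(\tau)\le\eta s_n^\kappa+|y^\star(s_n)|\qquad(\tau\le s_n).$$
As $\eta$ is arbitrarily small, $y=o(\tau^\kappa)$. By Step 1, each choice of $y(\bar\tau)$ gives a different solution of (2). ∎

**Scope and limitations.** The drift $b$ is bounded and smooth, and the noise is additive. Nonuniqueness is proved only for $b=0$, which suffices to show that $\alpha$ cannot be lowered in Theorem 5(iii). The exact criterion uses the order of the real line, and we do not obtain one for general targets in higher dimension. All results concern the exact drift rather than a learned approximation.

## C Related work

**Bridges and conditioning.** Prescribing an endpoint law through a drift is developed by Föllmer [10] and Baudoin [3]. The coupling-preserving construction is due to [7], and its MA-fBM version to [16]. Bridges of Gaussian Volterra processes are described in [18], and Inahama [11] defines bridges for nonlinear equations driven by fBM. Li, Panloup and Sieber [14] obtain Gaussian density bounds and a Chapman–Kolmogorov identity for additive fractional noise, under weaker assumptions on the drift. Our argument needs the exact leading term in (10) and derivatives with respect to the forecast.

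**Gaussian references.** Knochenhauer [12] and Zhao et al. [20] reduce linear fractional generative models to Brownian ones by a time change. Equation (19) is the bridge analogue of that reduction. For $b=0$ and finite second moments, strong solvability also follows from the innovations theorem of Allinger and Mitter [1]. The contribution of Theorem 5(i) and (ii) lies in the nonlinear reference, where the reduction does not apply. Although (19) is the same for all $H$, Theorem 6 shows that the set of its solutions giving a continuous fractional path depends on $H$.

**Path-by-path uniqueness.** Davie's theorem [6] and its fractional extensions [4, 5] concern irregular drifts evaluated at the current position. The drift in (2) is instead a functional of the past, and its singularity at $t=0$ is set by the tails of the target. Shaposhnikov and Wresch [17] and Anzeletti [2] constructed equations that separate pathwise from path-by-path uniqueness. Theorems 5 and 6 show that the FDBM equation exhibits this separation, and determine exactly when it does so for Gaussian references in dimension one.
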